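# DeepAveragers Revisited: A Short Proof of a Corrected Performance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the performance guarantee of Shrestha, Lee, Tadepalli and Fern (2020) for Deep Averagers with Costs MDPs (DAC-MDPs). The guarantee is false as printed, and its sampling lemma is false for a separate reason. Our main contribution is a short proof of a corrected guarantee, whose only imported result is Hoeffding's lemma. Suppose that the cost factor is at most the Lipschitz constant and that values are nonnegative; neither condition can be dropped. We then recover the printed inequality, constants included, whenever its sampling parameter satisfies $\epsilon\le(1-\gamma)/22$. For larger $\epsilon$ we fall short of the printed sampling term, though only by a factor of $3.5$ when the true values also lie in $[0,Q_{max}]$.

## 1 Introduction

An optimal planner can be used for offline reinforcement learning once the data have been turned into a finite model. The DAC-MDP of Shrestha et al. (2020) builds such a model by averaging over $k$ nearest neighbors and charging for the distance to them. Their main theorem bounds the loss of the resulting policy by a coverage term plus a sampling term.

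The goal of this paper is to prove that bound as simply as possible. There are two obstacles. First, the statement needs repair: it fails when the cost factor is large, and when values are negative. Second, the original proof applies Hoeffding's inequality to a value function computed from the same samples that are being averaged. The summands are dependent, and the lemma obtained in this way is false.

We address the first obstacle by tracking a single number, the span of the Bellman residual. A telescoping sum bounds the loss by this span, and one identity splits the span into the two terms of the theorem. This removes the original proof's auxiliary operator, its correction constants and its imported Bellman-error theorem. An elementary count also replaces its cited bound from computational geometry.

To address the second obstacle, we observe that one sample moves the value function very little. We then show that Hoeffding's exponential moment bound survives such dependence at the price of a constant factor. This lemma is the one place where we do more work than the original, and it replaces the false step. Its proof needs no covering argument, absorbing MDP or multiscale decomposition.

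Finally, we give counterexamples to the printed theorem and to its sampling lemma. We know of no earlier valid proof of a bound of this form for DAC-MDPs.

## 2 Formal Preliminaries

The true MDP has state space $\mathcal S$, finite action set $\mathcal A$, bounded reward $R$, transition kernel $T$ and discount $\gamma\in[0,1)$. All functions and policies are measurable. We write $x=(s,a)$ for a state-action pair and $T_xf$ for the mean of $f$ under $T(x,\cdot)$. The Bellman operator is
$$B[Q](x)=R(x)+\gamma\,T_x\big[\max_a Q(\cdot,a)\big].$$
The value of a policy $\pi$ is $V^\pi$, and $V^*=\sup_\pi V^\pi$.

The dataset has $N$ fixed source pairs $x_i$, rewards $r_i=R(x_i)$, and independent destinations $z_i\sim T_i:=T(x_i,\cdot)$. This is the sampling model used in the original proof. The sources are arbitrary, but may not depend on the destinations.

The *span* of a bounded function is $\operatorname{sp}(f)=\sup f-\inf f$. It is a seminorm. Hoeffding's lemma (Hoeffding, 1963) states that, for a fixed bounded $f$ and a probability measure $P$,
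$$P[e^{f}]\le \exp\big(Pf+\operatorname{sp}(f)^2/8\big). \tag{1}$$

## 3 A Corrected Guarantee for DAC-MDPs

### 3.1 DAC-MDP Definition

Pairs with the same action are compared by a metric $d$ on their states, and pairs with different actions are infinitely far apart. Each action occurs at least $k$ times in the data. Let $kNN(x)$ index the $k$ sources closest to $x$, with ties broken by index, and let $M_{N,k}$ bound the number of distinct such sets. Put
$$w_i(x)=\tfrac1k\,\mathbf 1[i\in kNN(x)],\qquad \bar d(x)=\frac1k\sum_{i\in kNN(x)}d(x,x_i),\qquad \bar d_{max}=\sup_x\bar d(x).$$
We assume $\bar d_{max}<\infty$. For a cost factor $C\ge0$, the optimal Q-function of the DAC-MDP is the unique bounded solution of
$$\tilde Q(x)=\sum_i w_i(x)\big(r_i+\gamma\tilde V(z_i)\big)-C\,\bar d(x),\qquad \tilde V(s)=\max_a\tilde Q(s,a). \tag{2}$$
Let $\tilde\pi$ be greedy for $\tilde Q$, and let $Q_{max}=\sup\tilde Q$.

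### 3.2 DAC-MDP Performance Lower Bound

Call $B[\tilde Q]$ *$L$-Lipschitz* if $|B[\tilde Q](x)-B[\tilde Q](x')|\le L\,d(x,x')$ whenever $x$ and $x'$ share an action. Under this hypothesis, Theorem 3.1 of Shrestha et al. asserts that, with probability at least $1-\delta$,
$$V^{\tilde\pi}\ge V^*-\frac{2\big(L\,\bar d_{max}+Q_{max}\,\epsilon\big)}{1-\gamma},\qquad \epsilon=\sqrt{\frac1{2k}\ln\frac{2M_{N,k}}{\delta}}. \tag{3}$$
Section 4 refutes this assertion. We prove the following, with the same $\epsilon$.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $\kappa=\max\{1,\,22\epsilon/(1-\gamma)\}$. With probability at least $1-\delta$, the following holds at every state, for every $L\ge0$ such that $B[\tilde Q]$ is $L$-Lipschitz:*
$$V^{\tilde\pi}\ge V^*-\frac{\big(L+\max\{L,C\}\big)\bar d_{max}+2\kappa\operatorname{sp}(\tilde V)\,\epsilon}{1-\gamma}. \tag{4}$$
*For Euclidean distance in $\mathbb R^p$ one may take $M_{N,k}\le N^{2p}$, so that $\epsilon=O\big(\sqrt{(p\ln N+\ln(2/\delta))/k}\big)$.*

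Appendix A.1 contains the proof. Both $L$ and $\operatorname{sp}(\tilde V)$ may depend on the observed data.

**Recovering the Printed Bound:** Suppose that $C\le L$ and $\tilde V\ge0$. The coverage term in (4) is then $2L\bar d_{max}$, and $\operatorname{sp}(\tilde V)\le Q_{max}$. This has two consequences.

(a) If $\epsilon\le(1-\gamma)/22$, then $\kappa=1$ and (3) holds exactly as printed.

(b) If $V^*$ and $V^{\tilde\pi}$ take values in $[0,Q_{max}]$, then for every $k$ and $\gamma$,
$$V^{\tilde\pi}\ge V^*-\frac{2L\,\bar d_{max}+7Q_{max}\,\epsilon}{1-\gamma}.$$
Indeed, this is trivial when $7\epsilon\ge1-\gamma$, and otherwise $2\kappa\le44/7<7$.

Both statements remain true with any larger number in place of $Q_{max}$. For rewards in $[0,R_{max}]$, the customary choice $R_{max}/(1-\gamma)$ makes the hypothesis of (b) automatic.

**What Remains Open:** We do not know whether $\kappa$ can be replaced by $1$ in (4). The question arises only when the sampling term of (3) already permits a loss above $Q_{max}/11$.

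## 4 Counterexamples

The first two cases show that neither $C\le L$ nor $\tilde V\ge0$ can be dropped from (a). The third concerns the original proof. In each case $\delta$ is fixed.

*Case 1: A Large Cost Factor.* Let $\mathcal S=[0,1]$, $\gamma=1/2$ and $C=2$. Action $a$ pays $2$, action $b$ pays $1$, and every transition leads to state $0$. The data contain $k$ samples of $a$ at state $0$ and $k$ samples of $b$ at state $1$. Equation (2) gives
$$\tilde Q(s,a)=4-2s,\qquad \tilde Q(s,b)=1+2s.$$
So $\tilde\pi$ chooses $b$ at state $1$, where $V^{\tilde\pi}=3$ and $V^*=4$.

The function $B[\tilde Q]$ does not depend on the state, so $L=1/8$ is valid. Since $\bar d_{max}=1$ and $Q_{max}=4$, inequality (3) permits a loss of only $1/2+16\epsilon$. For large $k$ it therefore fails with probability one. The faulty step in the original proof is $(L-C)\bar d(x)\le(L-C)\bar d_{max}$, which can fail when $C>L$.

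*Case 2: Negative Values.* Take one state, one action and reward $-1$. Then $\bar d_{max}=0$ and $Q_{max}<0$, so (3) asserts that $V^{\tilde\pi}>V^*$.

*Case 3: Dependence on the Samples.* Define
$$\xi_i=\tilde V(z_i)-T_i\tilde V,\qquad \bar\xi(x)=\sum_iw_i(x)\,\xi_i. \tag{5}$$
In this notation, Lemma A.2 of Shrestha et al. claims that $\gamma\bar\xi\le Q_{max}\epsilon$ everywhere, with probability at least $1-\delta$.

Take one action, $C=0$ and $\gamma=1-k^{-2}$. The states are the basis vectors $e_1,\dots,e_k$ of $\mathbb R^k$, the points $u_j=3e_j$, and $o=-10e_1$. The states $u_j$ and $o$ are absorbing, and $e_j$ moves to $u_j$ or $o$ with equal probability. The reward is $0$ at $o$ and $1-\gamma$ elsewhere.

Draw one sample $z_j$ at each $e_j$, $k-1$ samples at each $u_j$, and $k$ samples at $o$. Then $0\le\tilde Q\le1$ and $\tilde V(o)=0$. The neighbors of $u_j$ are its own samples and the sample at $e_j$, which leaves two possibilities:

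- If $z_j=u_j$, then $\tilde V(u_j)=1$ and $\xi_j=1/2$.
- If $z_j=o$, then $\tilde V(u_j)=(1-\gamma)/(1-\gamma+\gamma/k)\le1/k$ and $|\xi_j|\le1/(2k)$.

The neighbors of $e_1$ are the samples at $e_1,\dots,e_k$, so $\gamma\bar\xi(e_1)\to1/4$ in probability as $k\to\infty$. But $M_{N,k}\le2k+1$, so $Q_{max}\epsilon\to0$. The claimed lemma is thus false even with nonnegative values and no costs.

Since $\bar\xi(o)=0$, the example also shows that $\kappa$ cannot be deleted from our Lemma A.2. It does not show that $\kappa$ is needed in Theorem 3.1.

## 5 Related Work

**Averagers and Bellman Residuals.** The closest work is Shrestha et al. (2020), which builds on Gordon (1995) and Pazis & Parr (2013). We keep their separation of coverage error from sampling error, and the union bound over neighbor sets. Bounding the loss of a greedy policy by its residual is classical (Williams & Baird, 1993). The telescoping argument appears, for example, in Xie & Jiang (2020).

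**Dependence in Empirical MDPs.** For tabular models, Agarwal et al. (2020) separate the value function from the samples using absorbing MDPs, and Zurek & Chen (2026) sharpen this by residual bracketing. Both use the fact that the samples of one row act through a single scalar, which is no longer so when neighbor sets overlap. Lu et al. (2026) obtain concentration, in a different setting, from the effect of replacing one sample on an empirical value function. We use the same kind of stability.

**Uniform Stability.** Concentration for stable algorithms was developed by Bousquet & Elisseeff (2002), Feldman & Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026) removed the remaining logarithmic factor, and Dewasurendra (2026) proved a matching lower bound. The tail bound implied by our Lemma A.1 is therefore known up to constants. We prove the lemma directly, with Hoeffding's constant $1/8$, because recovering (3) requires that constant.

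**Sources of the Counting Argument.** To our recollection, counting the fixed points of a randomized map also figures in the proof of Nguyen-Cung & Nguyen, and we claim no priority for that idea. Our exponential clocks are the familiar Gumbel-max coupling. Inequality (8) below is the weighted form of the inequality of Simes (1986), with its standard leave-one-out proof; see also Genovese et al. (2006).

## 6 Summary

The printed DAC-MDP guarantee needs conditions on the cost factor and on the sign of the values, and its proof must account for the reuse of samples. We derived a corrected guarantee from a telescoping sum, a contraction estimate and one counting lemma. Under those two conditions it gives the printed inequality once $\epsilon\le(1-\gamma)/22$. Whether the printed sampling term is valid for larger $\epsilon$ remains open.

## A Appendix

### A.1 Theoretical Proofs

We first extend Hoeffding's bound to a function that depends weakly on the sample. For $z,z'\in\mathcal S^N$, let $|z-z'|$ be the number of coordinates in which they differ.

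**Lemma A.1.** *Let $z_i\sim T_i$ be independent. Let $W_z:\mathcal S\to\mathbb R$ be jointly measurable in $z$ and its argument, and suppose that for all $z,z'$,*
$$\operatorname{sp}(W_z)\le1,\qquad \operatorname{sp}(W_z-W_{z'})\le\beta\,|z-z'|.$$
*If $\lambda\in\mathbb R^N$ satisfies $\alpha:=\beta\sum_i|\lambda_i|<1$, then*
$$\mathbb E\exp\Big(\sum_i\lambda_i\big(W_z(z_i)-T_iW_z\big)\Big)\le\frac{\exp\big(\sum_i\lambda_i^2/8\big)}{1-\alpha}. \tag{6}$$

*Proof.* Suppose first that each $T_i$ has finite support. For $z$ in the product of the supports, put
$$q_i(z)=\frac{T_i(z_i)\,e^{\lambda_iW_z(z_i)}}{T_i[e^{\lambda_iW_z}]}.$$
Applying (1) to the denominators, separately for each $z$, reduces (6) to
$$(1-\alpha)\sum_z\prod_iq_i(z)\le1. \tag{7}$$
We prove (7) by constructing disjoint events, one for each $z$, of probability at least $(1-\alpha)\prod_iq_i(z)$.

Take independent exponential variables $E_{i,s}$ of rate $T_i(s)$, for $s$ in the support of $T_i$. For each $z$, define the times and margins
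$$\tau^z_i(s)=E_{i,s}\,e^{-\lambda_iW_z(s)},\qquad g_i(z)=\min_{s\ne z_i}\ln\frac{\tau^z_i(s)}{\tau^z_i(z_i)},$$
where an empty minimum is $+\infty$. Say that $z$ *wins* if all its margins are positive. Our events are "$z$ is the only winner".

Fix $z$ and drop it from $g_i$ and $q_i$. The time $\tau_i^z(s)$ is exponential with rate $T_i(s)e^{\lambda_iW_z(s)}$. Hence, for $t\ge0$,
$$\Pr(g_i>t)=\frac{q_ie^{-t}}{q_ie^{-t}+1-q_i}\ge q_i(1-t),$$
with equality at $t=0$. So $z$ wins with probability $\prod_iq_i$. Condition on this event. The $g_i$ remain independent, and now $\Pr(g_i\le t)\le t$.

Suppose that $z'$ also wins, with $|z-z'|=r\ge1$. Whenever $z_i'\ne z_i$ we have $\tau_i^{z'}(z_i')<\tau_i^{z'}(z_i)$, and so
$$g_i\le\ln\frac{\tau_i^z(z_i')}{\tau_i^z(z_i)}-\ln\frac{\tau_i^{z'}(z_i')}{\tau_i^{z'}(z_i)}\le|\lambda_i|\operatorname{sp}(W_z-W_{z'})\le\beta|\lambda_i|\,r.$$
Let $K$ be the largest integer $r\ge0$ such that at least $r$ indices satisfy $g_i\le\beta|\lambda_i|r$. We have shown that a second winner forces $K\ge1$.

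Let $K_i\ge1$ be the value of $K$ when $g_i$ is replaced by $0$. It is independent of $g_i$. If $g_i\le\beta|\lambda_i|K$, then $K_i=K$, because the replacement changes no count with $r\ge K$. There are at least $K$ such indices, so under our conditioning,
$$\Pr(K\ge1)\le\sum_i\mathbb E\,\frac{\mathbf 1\big[g_i\le\beta|\lambda_i|K_i\big]}{K_i}\le\sum_i\beta|\lambda_i|=\alpha. \tag{8}$$
Thus $z$ is the only winner with probability at least $(1-\alpha)\prod_iq_i$, which proves (7).

For general $T_i$, draw $m$ independent points from each $T_i$, let $\hat T_i$ be their empirical law, and choose $z_i$ uniformly among them. Conditioning on the points and using the finite case gives (6) with $\hat T_iW_z$ in place of $T_iW_z$. The vector $z$ still has law $\prod_iT_i$, and
$$\mathbb E\big[W_z(z_i)-\hat T_iW_z\,\big|\,z\big]=(1-1/m)\big(W_z(z_i)-T_iW_z\big).$$
Apply Jensen's inequality given $z$, and let $m\to\infty$ by bounded convergence. ∎

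The next lemma applies this to the sampling error $\bar\xi$ defined in (5).

**Lemma A.2.** *With probability at least $1-\delta$, we have $\operatorname{sp}(\bar\xi)\le2\kappa\epsilon\operatorname{sp}(\tilde V)$.*

*Proof.* Write $Q_z,V_z$ for the solution of (2) with destinations $z$. These are jointly measurable, being limits of value iteration. Subtracting two copies of (2) gives
$$Q_z-Q_{z'}=\gamma\sum_iw_i\cdot\big(V_z(z_i)-V_z(z_i')\big)+\gamma\sum_iw_i\cdot(V_z-V_{z'})(z_i').$$
Since $\operatorname{sp}(w_i)\le1/k$, the first sum has span at most $|z-z'|\operatorname{sp}(V_z)/k$. The second sum averages $V_z-V_{z'}$, so its span is at most $\operatorname{sp}(V_z-V_{z'})$. Also $V_z-V_{z'}$ lies between the infimum and supremum of $Q_z-Q_{z'}$. Rearranging,
$$\operatorname{sp}(V_z-V_{z'})\le\frac{|z-z'|}{k(1-\gamma)}\operatorname{sp}(V_z).$$

If some $V_z$ is constant, this shows that all are, and then $\bar\xi=0$. Otherwise put $W_z=V_z/\operatorname{sp}(V_z)$. The triangle inequality gives
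$$\operatorname{sp}(W_z-W_{z'})\le\frac{\operatorname{sp}(V_z-V_{z'})+|\operatorname{sp}(V_z)-\operatorname{sp}(V_{z'})|}{\operatorname{sp}(V_z)}\le\beta|z-z'|,\qquad\beta=\frac2{k(1-\gamma)}.$$

Fix $x,x'$ and use Lemma A.1 with $\lambda_i=(4k\epsilon/\kappa)\big(w_i(x)-w_i(x')\big)$. At most $2k$ of these are nonzero, each of absolute value $4\epsilon/\kappa$. Therefore
$$\alpha\le\frac{16\epsilon}{\kappa(1-\gamma)}<\frac34,\qquad\frac18\sum_i\lambda_i^2\le4k\epsilon^2.$$
Markov's inequality now yields
$$\Pr\Big(\bar\xi(x)-\bar\xi(x')>2\kappa\epsilon\operatorname{sp}(\tilde V)\Big)\le4e^{4k\epsilon^2-8k\epsilon^2}=\frac{\delta^2}{M_{N,k}^2}.$$
This event depends on $x,x'$ only through their neighbor sets. A union bound over at most $M_{N,k}^2$ pairs of sets finishes the proof. ∎

**Proof of Theorem 3.1.** Let $h=\tilde Q-B[\tilde Q]$ be the Bellman residual. For $x=(s,a)$,
$$R(x)=\tilde Q(x)-\gamma T_x\tilde V-h(x)\le\tilde V(s)-\gamma T_x\tilde V-h(x),$$
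with equality when $a=\tilde\pi(s)$. Take expected discounted sums along a trajectory of the true MDP. The terms in $\tilde V$ telescope, which gives
$$V^*\le\tilde V-\frac{\inf h}{1-\gamma},\qquad V^{\tilde\pi}\ge\tilde V-\frac{\sup h}{1-\gamma}.$$
Hence $V^*-V^{\tilde\pi}\le\operatorname{sp}(h)/(1-\gamma)$.

Since $r_i+\gamma\tilde V(z_i)=B[\tilde Q](x_i)+\gamma\xi_i$, equation (2) reads
$$h(x)-\gamma\bar\xi(x)=\sum_iw_i(x)\big(B[\tilde Q](x_i)-B[\tilde Q](x)\big)-C\,\bar d(x).$$
By the Lipschitz hypothesis, the right side lies between $-(L+C)\bar d_{max}$ and $\max\{L-C,0\}\,\bar d_{max}$. Thus
$$\operatorname{sp}(h)\le\big(L+\max\{L,C\}\big)\bar d_{max}+\gamma\operatorname{sp}(\bar\xi),$$
and Lemma A.2 gives (4).

It remains to count Euclidean neighbor sets. Let $F(n,p)$ be the largest number of sign patterns in $\{-,0,+\}^n$ realized by $n$ affine functions on $\mathbb R^p$. Each pattern occupies a convex set. A new nonconstant function splits that set only if its zero hyperplane meets it, and then into at most three parts. So
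$$F(n,p)\le F(n-1,p)+2F(n-1,p-1).$$
With $F(0,p)=F(n,0)=1$, induction gives $F(n,p)\le(2n+1)^p$.

If action $a$ has $N_a$ samples, then $kNN(s,a)$ is determined by the signs of the $\binom{N_a}2$ affine functions $\|s-s_i\|^2-\|s-s_j\|^2$, where $s_i,s_j$ are source states of that action. The number of neighbor sets is therefore at most $\sum_aN_a^{2p}\le N^{2p}$. ∎
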